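\documentclass{article}

\usepackage{amsmath, amsthm, amssymb, enumerate}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\G}{\mathbb{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Donsker Classes of a Multi-Dimensional Diffusion\\ Are a Complete Conformal Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when two elliptic diffusions on the $d$-dimensional torus satisfy the uniform central limit theorem over the same uniformly bounded classes of functions. This happens if and only if their diffusion matrices differ by a scalar function. Thus the Donsker property of an arbitrary class depends neither on the drift nor on the speed of the process. If the two matrices fail to be proportional at even one point, some class of sets is Donsker for one diffusion and not even Glivenko--Cantelli for the other. Consequently, and in contrast with the scalar case, none of the usual entropy or majorising measure conditions can characterise Donsker classes when $d\geq2$. We give instead a necessary and sufficient condition in terms of independent paths, which may be taken to be Brownian whenever the diffusion is isotropic.
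\end{abstract}

\section{Introduction}

Let $(X_t)$ solve the stochastic differential equation
\begin{equation}\label{Eq: SDE}
\ud X_t=b(X_t)\ud t+\sigma(X_t)\ud W_t,
\end{equation}
where $W$ is a Brownian motion in $\R^d$, the coefficients are one-periodic, and the \emph{diffusion matrix} $a=\frac12\sigma\sigma^\top$ is positive definite. As a process on the torus $\Td$, $X$ has a unique invariant probability measure $\mu$. Its occupation measure and empirical process are
\[
\hat\mu_T(f)=\frac1T\int_0^Tf(X_t)\ud t,\qquad \G_T(f)=\sqrt T\,\big(\hat\mu_T(f)-\mu(f)\big).
\]
For each bounded $f$, the variable $\G_T(f)$ is asymptotically normal \cite{Bh}. A class $\F$ is \emph{Donsker} for $X$ if this limit theorem holds in $\ell^\infty(\F)$, and \emph{pregaussian} if the limiting Gaussian process has a tight version there.

Van der Vaart and van Zanten \cite{VZ} proved that these two properties are equivalent for scalar diffusions. Their proof uses local time, and they left open whether necessary and sufficient conditions can be found when $d\geq2$. For reversible diffusions, Rohde and Strauch \cite{RS} obtained a bracketing theorem and limit theorems for smoothed occupation measures. They also showed that a uniformly bounded pregaussian class is Donsker exactly when the increments of $\G_T$ over distances of order $T^{-1/4}$ are negligible, and pointed out that symmetrisation is not available to verify this. Deo \cite{Deo} proved, without reversibility, that bounded subsets of the Besov space $B^s_{pq}(\Td)$ are Donsker for $d\ge2$ and $s>\max(d/2,d/p)-1$. This is one derivative less than is needed for independent observations.

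The smoothness threshold in \cite{Deo} does not involve $b$ or $\sigma$. Neither does pregaussianity, because the intrinsic distance of the limit is equivalent to the $H^{-1}$ distance modulo constants (see the proof of Proposition 2 in \cite{Deo}). One might therefore expect all elliptic diffusions on $\Td$ to share their Donsker classes, and some finer measure of the size of $\F$ to identify them. We show that this is false, and we find exactly which features of the process matter. For uniformly bounded classes,
\begin{center}
\emph{two diffusions have the same Donsker classes if and only if\\ their diffusion matrices satisfy $a'(x)=\lambda(x)a(x)$ for a scalar function $\lambda$.}
\end{center}
In geometric terms, the Donsker classes depend only on the conformal class of the Riemannian metric $a^{-1}$, and they determine it. In particular, when the drift is unknown (as in \cite{NR}) or the diffusivity is an unknown scalar function, the validity of a uniform central limit theorem never depends on the unknown parameter.

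The positive half of the result concerns arbitrary classes, so there is no entropy bound on which to base a chaining argument. Nor does a change of measure suffice: the Girsanov density for a change of drift is in general unbounded, and a change of speed alters the quadratic variation. Our main tool is a symmetrisation inequality, valid in every norm, for very short pieces of a single trajectory. The negative half rests on the fact that, when $d\geq2$, every part of positive mass of an occupation measure reveals the conformal class through its high Fourier frequencies.

\section{Main Results}

\subsection{Definitions \& Notation}

A \emph{diffusion} is a solution of \eqref{Eq: SDE}, taken modulo $\Zd$, with $b\in C^1(\Td)$, $\sigma\in C^2(\Td)$ and $a$ positive definite everywhere. Its generator is $L=\sum_{i,j}a_{ij}\partial_i\partial_j+b\cdot\nabla$, its semigroup is $P_t$, and its transition density with respect to Lebesgue measure is $p_t(x,y)$. The density of $\mu$ is bounded above and away from zero. Objects belonging to a second diffusion $X'$ carry a prime. We call $X$ and $X'$ \emph{conformally equivalent} if $a'=\lambda a$ for some $\lambda:\Td\to(0,\infty)$, which is then of class $C^2$. The drifts play no part in this definition.

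A \emph{class} is a countable, uniformly bounded family $\F$ of Borel functions on $\Td$, and sets are identified with their indicators. Countability serves only to avoid questions of measurability; by separability, every bounded subset of $C(\Td)$ is also covered. We write $\|z\|_\F=\sup_{f\in\F}|z(f)|$. The class is \emph{Donsker} for $X$ if $\G_T$ converges in law in $\ell^\infty(\F)$ to a tight limit, in the sense of \cite{VW}. It is \emph{Glivenko--Cantelli} for $X$ if $\|\hat\mu_T-\mu\|_\F\to0$ in probability. Two copies of $X$ can be coupled so as to coalesce (Lemma \ref{Lemma: estimates}(a)), so neither property depends on the initial law. Unless stated otherwise, diffusions are stationary and indexed by $t\in\R$.

A \emph{gauge of order} $\alpha\in(0,1]$ is a function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(1)\geq1$, $\omega(t)/t^\alpha$ is non-decreasing and $\omega(t)/t$ is non-increasing. Constants, including those implied by $\lesssim$ and $\simeq$, may depend on the diffusions, on $\alpha$ and on fixed auxiliary functions. They never depend on $\F$ or otherwise on $\omega$. A quantity is $O(h^\infty)$ if it is at most $C_mh^m$ for every $m$. The letters $\eps_i,\eps_I$ denote independent uniform signs, independent of everything else.

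\subsection{Conformal Invariance of the Donsker Property}

\begin{theorem}\label{Thm: main}
For two diffusions $X$ and $X'$ on $\Td$, the following are equivalent.
\begin{enumerate}[(i)]
\item $X$ and $X'$ are conformally equivalent.
\item $X$ and $X'$ have the same Donsker classes.
\item Every class of finite unions of dyadic cubes which is Donsker for $X$ is Glivenko--Cantelli for $X'$.
\end{enumerate}
\end{theorem}

The implication (i)$\Rightarrow$(ii) comes from a non-asymptotic comparison. It also transfers rates of convergence for classes which are too large to be Donsker.

\begin{theorem}\label{Thm: rates}
Let $X$ and $X'$ be conformally equivalent and let $\alpha\in(0,1]$. There is a constant $C$ with the following property. If $\F$ is a class of functions bounded by $1$, $\omega$ is a gauge of order $\alpha$, and
\begin{equation}\label{Eq: hypothesis}
E\|\hat\mu_T-\mu\|_\F\leq\omega(T)/T\qquad\text{for all }T\geq1,
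\end{equation}
then $E\|\hat\mu'_T-\mu'\|_\F\leq C\omega(T)/T$ for all $T\geq1$.
\end{theorem}

The same estimates give a necessary and sufficient condition and a permanence property.

\begin{theorem}\label{Thm: criterion}
A class $\F$ is Donsker for $X$ if and only if the functionals
\[
w\mapsto\int_0^1f(w_t)\ud t,\qquad f\in\F,
\]
form a Donsker class in the classical i.i.d.\ sense for the law of $(X_t)_{0\leq t\leq1}$. In that case $\{gf:f\in\F\}$ is Donsker for $X$ for every $g\in C^2(\Td)$.
\end{theorem}

By Theorem \ref{Thm: main}, the law in this criterion may be replaced by that of any conformally equivalent diffusion. If $a(x)$ is a multiple of the identity at each point, one may use Brownian motion with a uniform starting point, whatever the drift. Symmetrisation and the characterisations of Gin\'e and Zinn \cite{GZ} and Talagrand \cite{Tal} then apply as they stand.

\subsection{Singularity of Occupation Measures}

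The implication (iii)$\Rightarrow$(i) rests on the next result. Here $\nu\wedge\nu'$ is the largest measure dominated by both $\nu$ and $\nu'$.

\begin{proposition}\label{Prop: singular}
Let $d\geq2$, and let $U$ be the open set of points at which $a$ and $a'$ are not proportional. There are Borel sets $\mathcal N,\mathcal N'$ of probability measures on $\Td$ such that $\hat\mu_1\in\mathcal N$ and $\hat\mu_1'\in\mathcal N'$ almost surely, and
\[
(\nu\wedge\nu')(U)=0\qquad\text{for all }\nu\in\mathcal N,\ \nu'\in\mathcal N'.
\]
In particular, $\hat\mu_1$ and $\hat\mu_1'$ are mutually singular on $U$ under every coupling of $X$ and $X'$.
\end{proposition}

Theorem \ref{Thm: main} already has a notable consequence for constant coefficients.

\begin{corollary}\label{Cor: shear}
Let $d\geq2$ and $\Phi(x)=(x_1+x_2,x_2,\ldots,x_d)$. There is a class $\mathcal A$ of subsets of $\Td$ which is Donsker for Brownian motion, while $\{\Phi^{-1}A:A\in\mathcal A\}$ is not Glivenko--Cantelli for Brownian motion.
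\end{corollary}
\begin{proof}
Apply Theorem \ref{Thm: main} to $X=W$ and $X'=\Phi W$.
\end{proof}

\subsection{Discussion}

Composition with $\Phi$ preserves Lebesgue measure and the pointwise order, and it changes each Besov norm by a bounded factor. The two classes in Corollary \ref{Cor: shear} therefore have the same bracketing numbers and the same uniform entropy, and both are pregaussian. More generally, no condition invariant under linear automorphisms of $\Td$ can characterise the Donsker classes of Brownian motion. This rules out every entropy or majorising measure condition in Lebesgue or Besov norms which is insensitive to constant factors. A correct criterion has to detect angles, as the one in Theorem \ref{Thm: criterion} does through the paths.

When $d=1$ all diffusions are conformally equivalent, in line with \cite{VZ}. The dimension enters the proof of Proposition \ref{Prop: singular} through the divergence of $\sum_{\xi\in\Zd\setminus\{0\}}|\xi|^{-2}$. The convergence of this series for $d=1$ is what gives a square integrable local time.

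Several ingredients are classical. Lemma \ref{Lemma: regeneration} uses the splitting construction of \cite{AN,Num}, which was applied to uniform limit theorems by Levental \cite{Lev}. Regeneration relates a Markov process to its own independent cycles, and does not by itself compare two different processes. The dyadic scheme in Lemma \ref{Lemma: multiplier} is modelled on the constructions of the Young integral and the L\'evy area. The directional energy in Section \ref{Subsection: singular} is a relative of the H-measures of Tartar \cite{Tar} and G\'erard \cite{Ger}.

We use uniform boundedness to obtain uniform integrability and to discard time intervals of bounded length. Unbounded classes, which include some of the Besov balls in \cite{Deo}, and non-periodic diffusions are not treated here.

\section{Proof of Theorem \ref{Thm: main}}

The implication (ii)$\Rightarrow$(iii) is immediate. Sections \ref{Subsection: norm}--\ref{Subsection: speed} prove Theorem \ref{Thm: rates} and (i)$\Rightarrow$(ii). Sections \ref{Subsection: singular} and \ref{Subsection: class} prove Proposition \ref{Prop: singular} and (iii)$\Rightarrow$(i). Lemmas \ref{Lemma: norm}, \ref{Lemma: regeneration}, \ref{Lemma: partition} and \ref{Lemma: spectrum} are proved in Section \ref{Section: additional}, and standard facts about diffusions are collected in Lemma \ref{Lemma: estimates} in the appendix.

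\subsection{A Norm on Random Vectors}\label{Subsection: norm}

By monotone convergence, it suffices to prove Theorem \ref{Thm: rates} for finite $\F$. Let $\B=\ell^\infty(\F)$, with norm $\|\cdot\|$, and fix a gauge $\omega$ of order $\alpha$. Set $\omega(0)=0$. For $u,t>0$ and any integrable random variable $\tau\geq0$,
\begin{equation}\label{Eq: gauge}
\omega(ut)\leq\max(u,u^\alpha)\,\omega(t),\qquad E\omega(\tau)\leq2\omega(E\tau),
\end{equation}
where the second bound follows from $\omega(\tau)\leq(1+\tau/E\tau)\,\omega(E\tau)$. For an integrable random vector $Y$ in $\B$ with independent copies $Y^{(i)}$, define
\[
[Y]=\sup_{n\geq1}\frac1{\omega(n)}E\Big\|\sum_{i=1}^n\eps_iY^{(i)}\Big\|\in[0,\infty].
\]
This functional is subadditive, and by Fatou's lemma it is lower semicontinuous under almost sure convergence. We write $Y\prec_KZ$ if $P(Y\in\cdot\,)\leq KP(Z\in\cdot\,)$ on $\B\setminus\{0\}$. The contraction principle and the symmetrisation inequalities for independent centred vectors \cite[Theorem 4.4 and Lemma 6.3]{LT} will be used freely.

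\begin{lemma}\label{Lemma: norm}
\begin{enumerate}[(a)]
\item Let $(Y_i)$ and $(Z_i)$ be finite sequences of independent vectors with $Y_i\prec_KZ_i$, where $K\geq1$. Then $E\|\sum\eps_iY_i\|\leq KE\|\sum\eps_iZ_i\|$.
\item If $Y\prec_KZ$ for some $K>0$, then $[Y]\leq2\max(K,K^\alpha)[Z]$. This applies to $Y=\ind_DZ$ whenever $P(D\mid Z)\leq K$.
\item We have $[E(Y\mid\mathcal G)]\leq[Y]$ for every $\sigma$-field $\mathcal G$, and $[\zeta Y]\leq[Y]$ for every random variable $\zeta$ with $|\zeta|\leq1$.
\item For random vectors $Y_1,\ldots,Y_N$ and random variables $|\zeta_j|\leq1$ with any joint law,
\[
\Big[\sum_j\eps_j\zeta_jY_j\Big]\leq\Big[\sum_j\eps_jY_j\Big],\qquad
\Big[\sum_j\zeta_jY_j\Big]\leq\sqrt{eN}\,\Big[\sum_j\eps_jY_j\Big].
\]
\end{enumerate}
\end{lemma}

The next lemma passes between independent paths and one long trajectory.

\begin{lemma}\label{Lemma: regeneration}
For $j\in\mathbb Z$, let $Y_j$ be a fixed bounded function of $(X_{j+t})_{0\leq t\leq1}$ and of the $j$th term of an i.i.d.\ sequence independent of $X$.
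\begin{enumerate}[(a)]
\item $[Y_0]\lesssim\sup_{n\geq1}\omega(n)^{-1}E\|\sum_{0\le j<n}\eps_jY_j\|$.
\item If $Y_j=\int_j^{j+1}G(X_t)\ud t$, where $G:\Td\to\B$ is bounded and $\mu(G)=0$, then for $T\geq1$,
\[
E\sup_{0\le t\leq T}\Big\|\int_0^tG(X_u)\ud u\Big\|\lesssim[Y_0]\,\omega(T)+\sup_x\|G(x)\|.
\]
\item If $Y_0$ is real and centred, then $E(\sum_{0\le j<n}Y_j)^4\lesssim n^2(EY_0^2)^2+nEY_0^4$.
\end{enumerate}
\end{lemma}

In Lemmas \ref{Lemma: signs}--\ref{Lemma: multiplier} we assume \eqref{Eq: hypothesis}. With $F=(f-\mu(f))_{f\in\F}$, it reads
\begin{equation}\label{Eq: standing}
E\|A_{[0,T]}\|\leq\omega(T)\quad\text{for }T\geq1,\qquad\text{where }A_I=\int_IF(X_t)\ud t.
\end{equation}
We write $\D_k$ for the family of dyadic subintervals of $[0,1]$ of length $h=2^{-k}$.

\subsection{Symmetrisation at Small Scales}

In this section and the next, $X'$ has the same diffusion matrix as $X$. Put $\theta=(2a)^{-1}(b-\operatorname{div}a)$, where $(\operatorname{div}a)_i=\sum_j\partial_ja_{ij}$, and define $\theta'$ likewise. Consider the vector of Stratonovich integrals
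\begin{equation}\label{Eq: S}
S_I=\Big(\int_I\ud X_t,\ \int_I\theta(X_t)\circ\mathrm dX_t,\ \int_I\theta'(X_t)\circ\mathrm dX_t\Big)\in\R^{d+2}.
\end{equation}
It is a functional of the path on $I$, and it is additive in $I$. Call $I$ \emph{good} if $|S_I|\leq|I|^{0.49}$ and \emph{bad} otherwise, and let $\chi_I$ be the indicator that $I$ is good.

\begin{lemma}\label{Lemma: signs}
For every $k\geq0$, we have $\big[\sum_{I\in\D_k}\eps_I\chi_IA_I\big]\lesssim h^{-0.02}$.
\end{lemma}

The idea is to compare four routes between the same endpoints. One traverses a short piece of path, one traverses it backwards, and the other two visit only one of its ends. In a signed sum of the four, everything cancels except the short piece.

\begin{proof}
Let $B=\lceil h^{-0.02}\rceil$ and $s=Bh$, so that $h^{0.98}\leq s\leq1$. Fix an integer $T\geq1$, and let $n=\lceil T/s\rceil$ and $M=10nB$. By Lemma \ref{Lemma: regeneration}(a), it is enough to show that
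\begin{equation}\label{Eq: goal}
E\Big\|\sum_{I\subset[0,T]}\eps_I\chi_IA_I\Big\|\lesssim B\,\omega(T),
\end{equation}
where $I$ runs over intervals of the form $[jh,(j+1)h]$ with $j\in\mathbb Z$.

\emph{Step 1: random blocks.} Independently of $X$, draw $\tau_0$ uniformly from $\{jh:|j|\leq M\}$ and lay out consecutive blocks $[\tau_{i-1},\tau_i]$, $1\leq i\leq n$. Each block consists of a \emph{gap}, a \emph{core} and a second gap, and all lengths are independent. A gap has length $js$ with probability $2^{-j}$, $j\geq1$. A core has length $0$ or $h$ with equal probabilities. Then $\tau_n-\tau_0\geq1$ and $E(\tau_n-\tau_0)\leq5ns\leq10T$. By \eqref{Eq: standing} and \eqref{Eq: gauge},
\begin{equation}\label{Eq: total}
E\|A_{[\tau_0,\tau_n]}\|\leq20\,\omega(T).
\end{equation}

The transition density across a gap is $H=\sum_{j\geq1}2^{-j}p_{js}$. By the Harnack inequality in Lemma \ref{Lemma: estimates}(b),
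\begin{equation}\label{Eq: H}
H(x,z)\simeq H(x,z')\quad\text{and}\quad H(z,y)\simeq H(z',y)\qquad\text{if }|z-z'|\leq\sqrt s,
\end{equation}
uniformly in $x$, $y$ and $s$. Let $\Gamma(x,z)$ be the conditional mean of the integral of $F(X)$ over a gap, given that the positions at its ends are $x$ and $z$.

Let $w_i$ be the path of $X$ on the $i$th core, shifted to start at time $0$. We denote the first and last points of a path $w$ by $w^-$ and $w^+$, and identify a point with a path of length $0$. We write $A(w)$ and $\chi(w)$ for the functionals above, and set both to zero on paths of length $0$.

Condition on $\mathcal G=\sigma(X_{\tau_0},\ldots,X_{\tau_n})$, which records positions but not times. By the Markov property, the $w_i$ are conditionally independent. If $X_{\tau_{i-1}}=x$ and $X_{\tau_i}=y$, the conditional law of $w_i$ is
\[
\Pi_i(\mathrm dw)\ \propto\ H(x,w^-)\,H(w^+,y)\,(\W_0+\W_h)(\mathrm dw),
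\]
where $\W_t$ is the law on $[0,t]$ of the diffusion started from Lebesgue measure. Put
\[
D_i(w)=\Gamma(x,w^-)+A(w)+\Gamma(w^+,y)-E(A_{[\tau_{i-1},\tau_i]}\mid\mathcal G).
\]
Given $\mathcal G$, the vectors $D_i(w_i)$ are independent and centred. Their sum is
\[
E(A_{[\tau_0,\tau_n]}\mid\mathcal G,w_1,\ldots,w_n)-E(A_{[\tau_0,\tau_n]}\mid\mathcal G).
\]
Symmetrisation and \eqref{Eq: total} therefore give
\begin{equation}\label{Eq: D}
E\Big\|\sum_{i=1}^n\eps_iD_i(w_i)\Big\|\leq80\,\omega(T).
\end{equation}

\emph{Step 2: cancellation.} Let $\check w$ be the time reversal of $w$. Since $A(\check w)=A(w)$,
\begin{equation}\label{Eq: four}
2A(w)=D_i(w)+D_i(\check w)-D_i(w^-)-D_i(w^+).
\end{equation}
Let $\phi$ be any of the four maps $w\mapsto w,\check w,w^-,w^+$. We claim that the image of $\chi\Pi_i$ under $\phi$ is at most $C\Pi_i$.

By Lemma \ref{Lemma: estimates}(d), $\chi\W_h\simeq\chi\W_h^0$, where $\W_h^0$ has uniform marginals and both $\W_h^0$ and $\chi$ are invariant under reversal. So the image of $\chi\W_h$ under $\phi$ is at most $C(\W_0+\W_h)$. Moreover, $\chi(w)=1$ implies $|w^+-w^-|\leq h^{0.49}\leq\sqrt s$. By \eqref{Eq: H}, applying $\phi$ then changes the weight $H(x,w^-)H(w^+,y)$ by a bounded factor. This proves the claim.

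Thus $\chi(w_i)D_i(\phi w_i)\prec_CD_i(w_i)$ conditionally on $\mathcal G$. Multiply \eqref{Eq: four} by $\chi(w)$ and apply Lemma \ref{Lemma: norm}(a) and \eqref{Eq: D} to each of the four terms. We obtain
\begin{equation}\label{Eq: cores}
E\Big\|\sum_I\ind\{I\text{ is a core}\}\,\eps_I\chi_IA_I\Big\|=E\Big\|\sum_{i=1}^n\eps_i\chi(w_i)A(w_i)\Big\|\lesssim\omega(T).
\end{equation}

\emph{Step 3: averaging over the blocks.} Let the $i$th core start at time $\tau_0+J_ih$. The integer $J_i$, the time $\tau_0$ and the length of this core are independent. Also $P(J_i\leq M)\geq1/2$ by Markov's inequality. If $I=[jh,(j+1)h]\subset[0,T]$, then $0\leq j\leq M$, and so
\[
P(I\text{ is a core})=\frac12\sum_{i=1}^nP\big(\tau_0=(j-J_i)h\big)\geq\frac n{4(2M+1)}\geq\frac1{84B}.
\]
The blocks are independent of $X$ and of the signs. By Jensen's inequality, we may replace each indicator in \eqref{Eq: cores} by its expectation. The contraction principle then yields \eqref{Eq: goal}.
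\end{proof}

\subsection{Change of Drift}

Let $A_I'$, $S_I'$ and $\chi_I'$ denote the same functionals evaluated along $X'$, with $F$ unchanged.

\begin{lemma}\label{Lemma: drift}
We have $[A'_{[0,1]}]\lesssim1$. Moreover, $\big[\sum_{I\in\D_k}\eps_IA_I\big]\lesssim h^{-0.02}$ for every $k\geq0$.
\end{lemma}
\begin{proof}
By Lemma \ref{Lemma: estimates}(d), the laws of $X$ and $X'$ on a dyadic interval $I$ are comparable on the event that $I$ is good. Lemmas \ref{Lemma: norm} and \ref{Lemma: signs} give
\begin{equation}\label{Eq: single}
[\chi_I'A_I']\lesssim[\chi_IA_I]\lesssim|I|^{-0.02}.
\end{equation}

Now work along $X'$. By Lemma \ref{Lemma: estimates}(e) and the Borel--Cantelli lemma, almost surely all sufficiently short dyadic subintervals of $[0,1]$ are good. A bad dyadic interval $J$ is therefore partitioned by its maximal good dyadic subintervals. Each such $I$ has a bad parent. By additivity, its sibling $I^*$ then satisfies
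\[
|S'_{I^*}|>(2^{0.49}-1)|I|^{0.49}.
\]
Call this last event $\Omega_I$. We have shown that, for certain random $\zeta_I\in\{0,1\}$,
\[
(1-\chi_J')A_J'=\sum_{I\subsetneq J\text{ dyadic}}\zeta_I\ind_{\Omega_I}\chi_I'A_I'.
\]
By the Markov property and Lemma \ref{Lemma: estimates}(e), the conditional probability of $\Omega_I$ given the path on $I$ is $O(|I|^\infty)$, whether $I^*$ precedes or follows $I$. By Lemma \ref{Lemma: norm}(b),(c) and \eqref{Eq: single}, the summand indexed by $I$ has $[\,\cdot\,]$-norm $O(|I|^\infty)$. Summing over $I$ gives
\begin{equation}\label{Eq: bad}
[(1-\chi_J')A_J']=O(|J|^\infty).
\end{equation}
The first assertion follows from \eqref{Eq: single} and \eqref{Eq: bad} for the interval $[0,1]$. For the second, take $X'=X$, sum \eqref{Eq: bad} over $J\in\D_k$, and add the bound of Lemma \ref{Lemma: signs}.
\end{proof}

\subsection{Change of Speed}\label{Subsection: speed}

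A time change multiplies the test functions by a fixed function $g$. Over intervals of length $h$ the increments of $g(X_t)$ have size $h^{1/2}$, which only just fails to beat the factor $\sqrt N$ in Lemma \ref{Lemma: norm}(d). We gain the missing power by showing that these increments are nearly centred given a later position of the path.

\begin{lemma}\label{Lemma: multiplier}
For $g\in C^2(\Td)$, we have $\big[\int_0^1g(X_t)F(X_t)\ud t\big]\lesssim1$.
\end{lemma}
\begin{proof}
Let $t_I$ be the right endpoint of $I$, and let $V_k=\sum_{I\in\D_k}g(X_{t_I})A_I$. Then $V_k$ converges almost surely to the integral, and $[V_0]\lesssim1$ by Lemma \ref{Lemma: drift}. It suffices to prove that $[V_{k-1}-V_k]\lesssim h^{0.08}$ for $k\geq1$. We have
\[
V_{k-1}-V_k=\sum_Ic_IA_I,\qquad c_I=g(X_{t_I+h})-g(X_{t_I}),
\]
where $I$ runs over those members of $\D_k$ which are the left half of their parent. Let $M=\lceil h^{-1/4}\rceil$ and $s=Mh$, so that $2h\leq s\leq1$. Put $\bar c_I=E(c_I\mid X_{t_I},X_{t_I+s})$.

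\emph{Step 1: the size of the coefficients.} We claim that for every $q\geq2$,
\begin{equation}\label{Eq: c}
E(|c_I|^q\mid X_{t_I})^{1/q}\leq C_qh^{1/2},\qquad E(|\bar c_I|^q\mid X_{t_I})^{1/q}\leq C_qhs^{-1/2}\leq C_qh^{5/8}.
\end{equation}
The first bound follows from the Burkholder--Davis--Gundy inequality. For the second, let $\varphi$ be smooth and $v_t=P_{s-t}\varphi$. Since $v_t(X_t)$ is a martingale, It\^o's formula gives
\[
E_x\big((g(X_h)-g(x))\varphi(X_s)\big)=\int_0^hE_x\big(v_tLg+2\nabla g^\top a\nabla v_t\big)(X_t)\ud t.
\]
Let $1/p+1/q=1$. By Lemma \ref{Lemma: estimates}(c), Jensen's inequality and $s-t\geq s/2$, the right side is at most $C_qhs^{-1/2}(E_x|\varphi(X_s)|^p)^{1/p}$. Duality proves \eqref{Eq: c}.

Consequently, given the path on $I$, the events $\{|c_I-\bar c_I|>h^{0.49}\}$ and $\{|\bar c_I|>h^{0.6}\}$ have probability $O(h^\infty)$. The coefficients are bounded, and $[A_I]\lesssim h^{-0.02}$ by Lemma \ref{Lemma: drift}. By Lemma \ref{Lemma: norm}(b),(c), the terms on which these events occur contribute a total of $O(h^\infty)$ to each of the norms below.

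\emph{Step 2: the conditional means.} Lemma \ref{Lemma: norm}(d) with $N=1/h$ and Lemma \ref{Lemma: drift} give
\[
\Big[\sum_I\bar c_IA_I\Big]\lesssim h^{0.6}\,h^{-0.5}\,h^{-0.02}+O(h^\infty)\lesssim h^{0.08}.
\]

\emph{Step 3: the centred parts.} Split the intervals $[jh,(j+1)h]$, $j\in\mathbb Z$, into residue classes of $j$ modulo $M+1$. Fix one residue class and condition on the path on all of its intervals. The remaining pieces are independent bridges of length $s$, and $c_I$ is a function of the bridge following $I$. So the terms $(c_I-\bar c_I)A_I$ in this residue class are conditionally independent and centred. Symmetrise conditionally, in all the independent copies that define $[\,\cdot\,]$ at once. With sums restricted to the residue class, Lemmas \ref{Lemma: norm}(d) and \ref{Lemma: drift} give
\[
\Big[\sum_I(c_I-\bar c_I)A_I\Big]\leq2\Big[\sum_I\eps_I(c_I-\bar c_I)A_I\Big]\lesssim h^{0.49}\,h^{-0.02}+O(h^\infty).
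\]
The $M+1$ residue classes together contribute $O(h^{0.22})$. With Step 2, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: rates}]
Suppose first that $a'=a$. By Lemmas \ref{Lemma: drift} and \ref{Lemma: norm}(c), $[A'_{[0,1]}-\mu'(F)]\lesssim1$. Apply Lemma \ref{Lemma: regeneration}(b) to $X'$ and $G=F-\mu'(F)$. Since $\omega(T)\geq1$, the conclusion follows.

Suppose next that $L'=\lambda L$, and let $g=1/\lambda$. Then $\mu'=g\mu/\mu(g)$. The constant vector $\mu'(F)$ is a fixed multiple of the mean of $\int_0^1(gF)(X_t)\ud t$, so $[\mu'(F)]\lesssim1$ by Lemmas \ref{Lemma: multiplier} and \ref{Lemma: norm}(c). The same two lemmas show that $G=g(F-\mu'(F))$ satisfies $[\int_0^1G(X_t)\ud t]\lesssim1$. Also $\mu(G)=0$. Now start $X$ from $\mu'$, and define $\tau(t)$ by $\int_0^{\tau(t)}g(X_u)\ud u=t$. Then $X'_t=X_{\tau(t)}$ is stationary with generator $L'$, and
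\[
\int_0^T\big(F(X_t')-\mu'(F)\big)\ud t=\int_0^{\tau(T)}G(X_u)\ud u,\qquad\tau(T)\leq T\max\lambda.
\]
Since $\mu'\lesssim\mu$, Lemma \ref{Lemma: regeneration}(b) bounds the expected norm by $C\omega(T)$.

In general, $\lambda L$ generates a diffusion with coefficients $\lambda b\in C^1$ and $\sqrt\lambda\,\sigma\in C^2$, and its diffusion matrix is $a'$. Apply the second case and then the first.
\end{proof}

To pass from expectations to weak convergence, we use the following criterion.

\begin{lemma}\label{Lemma: partition}
A class $\F$ is Donsker for $X$ if and only if, for every $\eta>0$, it has a finite partition such that the class $\mathcal H$ of differences of functions from a common cell satisfies $\limsup_{T\to\infty}E\|\G_T\|_{\mathcal H}<\eta$. The same criterion holds for the i.i.d.\ empirical process indexed by a countable, uniformly bounded family.
\end{lemma}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
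Let $\F$ be Donsker for $X$. We may assume that it is bounded by $1/2$. Given $\eta$, take $\mathcal H$ from Lemma \ref{Lemma: partition}, and choose $T_0\geq1$ such that $E\|\G_T\|_{\mathcal H}\leq\eta$ for $T\geq T_0$. Then $\mathcal H$ satisfies \eqref{Eq: hypothesis} with
\begin{equation}\label{Eq: omega}
\omega(t)=\eta\,t^{1/2}+2T_0\,t^{1/4},
\end{equation}
which is a gauge of order $1/4$. Theorem \ref{Thm: rates} gives $\limsup_TE\|\G_T'\|_{\mathcal H}\leq C\eta$, where $C$ does not depend on $\eta$ or $T_0$. Hence $\F$ is Donsker for $X'$. The converse follows by exchanging $X$ and $X'$.
\end{proof}

\subsection{Proof of Proposition \ref{Prop: singular}}\label{Subsection: singular}

Let $d\geq2$, and write $\ell=\hat\mu_1$, $\ell'=\hat\mu_1'$ and $e_\xi(x)=e^{2\pi i\xi\cdot x}$. The parameter $r$ runs over $\{2^{-k}:k\geq1\}$, and $\Q_r$ is the partition of $\Td$ into dyadic cubes of side $r$. Put
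\[
Z_r=\sum_{\xi\in\Zd\setminus\{0\}}|\xi|^{-2}e^{-r^2|\xi|^2},\qquad\kappa_r=r^dZ_r.
\]
Then $Z_r\simeq\log(1/r)$ for $d=2$ and $Z_r\simeq r^{2-d}$ for $d\geq3$. In both cases $Z_r\to\infty$ as $r\to0$. For $Q\in\Q_r$, Lemma \ref{Lemma: estimates}(a) gives
\[
\sup_xE_x\ell(Q)\leq\int_0^1\min(1,Cr^dt^{-d/2})\ud t\lesssim\kappa_r.
\]
Ordering the time variables and using the Markov property, we obtain
\begin{equation}\label{Eq: moments}
E\ell(Q)^j\lesssim r^d\kappa_r^{j-1}\quad(1\leq j\leq4),\qquad\text{and so}\qquad E\sum_{Q\in\Q_r}\ell(Q)^3\lesssim\kappa_r^2.
\end{equation}
The same bounds hold for $\ell'$.

For a continuous $\vartheta:S^{d-1}\to[0,1]$, define the \emph{directional energy} of a signed measure $\nu$ by
\[
\En_r^\vartheta(\nu)=\frac1{Z_r}\sum_{\xi\neq0}e^{-r^2|\xi|^2}\,\vartheta(\xi/|\xi|)\,|\nu(e_\xi)|^2.
\]
Its square root is a seminorm. By Poisson summation, $\phi_r=\sum_\xi e^{-r^2|\xi|^2}e_\xi$ is the periodisation of $\pi^{d/2}r^{-d}e^{-\pi^2|x|^2/r^2}$. Let $\Psi_r\nu=Z_r^{-1}\phi_r*\nu$. For a finite measure $\nu\geq0$, a bounded real function $g$ and $j=1,2$,
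\begin{equation}\label{Eq: energy}
\En_r^\vartheta(g\nu)\leq\int g^2\,\Psi_r\nu\ud\nu,\qquad\int(\Psi_r\nu)^j\ud\nu\lesssim\kappa_r^{-j}\sum_{Q\in\Q_r}\nu(Q)^{j+1}.
\end{equation}
For the first inequality, bound the energy by $Z_r^{-1}\iint\phi_r(x-y)g(x)g(y)\ud\nu(x)\ud\nu(y)$ and use $\phi_r\geq0$. For the second, the matrix with entries $r^d\sup_{x\in Q,y\in Q'}\phi_r(x-y)$ has bounded row and column sums. It is therefore bounded on $\ell^{j+1}(\Q_r)$, and H\"older's inequality applies.

\begin{lemma}\label{Lemma: spectrum}
For every real $g\in C^2(\Td)$ and every $\vartheta$ as above, as $r\to0$,
\[
\En_r^\vartheta(g\ell)\to\int g^2J_a^\vartheta\ud\ell\quad\text{in }L^1(P),\qquad\text{where }J_a^\vartheta(x)=\frac1{2\pi^2}\int_{S^{d-1}}\frac{\vartheta(v)}{v^\top a(x)v}\ud v
\]
and $\mathrm dv$ is the uniform probability measure on the sphere.
\end{lemma}

Fix countable families of smooth functions $g$ and of functions $\vartheta$, each dense in the uniform norm. Choose $r_j\to0$ such that, for these families and for both diffusions, the convergence in Lemma \ref{Lemma: spectrum} holds almost surely along $(r_j)$. Let $\Lambda_j(\nu)=\int(\Psi_{r_j}\nu)^2\ud\nu$. By \eqref{Eq: moments} and \eqref{Eq: energy}, the sequence $\Lambda_j(\ell)+\Lambda_j(\ell')$ is bounded in $L^1$, with $\ell$ and $\ell'$ taken independent. Koml\'os' theorem \cite{Kom} states that an $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost surely to a finite limit. We pass to such a subsequence.

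Let $\mathcal N$ be the set of probability measures $\nu$ for which the Ces\`aro means of $\Lambda_j(\nu)$ are bounded and
\begin{equation}\label{Eq: typical}
\En_{r_j}^\vartheta(g\nu)\to\int g^2J_a^\vartheta\ud\nu
\end{equation}
for all $g$ and $\vartheta$ in the chosen families. Define $\mathcal N'$ in the same way with $a'$. These sets are Borel, and they contain $\ell$ and $\ell'$ respectively with probability one.

Take any $\nu\in\mathcal N$ and $\nu'\in\mathcal N'$. There is a subsequence along which $\Lambda_j(\nu)+\Lambda_j(\nu')$ is bounded. Along it, \eqref{Eq: energy} and the Cauchy--Schwarz inequality bound $\En_{r_j}^\vartheta(g\nu)^{1/2}$ by a fixed multiple of $\|g\|_{L^4(\nu)}$. By density, \eqref{Eq: typical} holds along this subsequence for every bounded Borel function $g$. The same is true for $\nu'$.

Write $\rho=\nu\wedge\nu'=g\nu=g'\nu'$ with $0\leq g,g'\leq1$. Both $g$ and $g'$ are positive $\rho$-almost everywhere. For a Borel set $D$, we can compute the limiting energy of $\ind_D\rho$ in two ways:
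\[
\int_DgJ_a^\vartheta\ud\rho=\lim_j\En_{r_j}^\vartheta(\ind_D\rho)=\int_Dg'J_{a'}^\vartheta\ud\rho.
\]
Hence for $\rho$-almost every $x$, we have $g(x)J_a^\vartheta(x)=g'(x)J_{a'}^\vartheta(x)$ for a dense family of $\vartheta$. This forces
\[
\frac{g(x)}{v^\top a(x)v}=\frac{g'(x)}{v^\top a'(x)v}\qquad\text{for all }v\in S^{d-1}.
\]
So $a(x)$ and $a'(x)$ are proportional for $\rho$-almost every $x$, and $\rho(U)=0$. \qed

\subsection{A Class Which Separates Two Diffusions}\label{Subsection: class}

We now prove (iii)$\Rightarrow$(i). Suppose that (i) fails. Then $d\geq2$ and $U$ contains a dyadic cube $R$. Throughout, $r$ is smaller than the side of $R$. For a probability measure $\nu$ and a constant $\delta\in(0,1)$ chosen below, let
\[
K_r(\nu)=\bigcup\{Q\in\Q_r:Q\subset R,\ \nu(Q)\geq\delta\kappa_r\}.
\]
This set consists of at most $1/(\delta\kappa_r)$ cubes, so its volume is at most $1/(\delta Z_r)$.

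\emph{Step 1: small sets which carry $\ell'$.} Take a smooth nonzero $g$ with $0\leq g\leq\ind_R$. Apply \eqref{Eq: energy} to $\ind_R\ell'$, and separate the cubes in $K_r(\ell')$ from the others:
\[
\En_r^1(g\ell')\lesssim\kappa_r^{-1}\sum_{Q\subset R}\ell'(Q)^2\leq\delta+\ell'(K_r(\ell'))^{1/2}\Big(\kappa_r^{-2}\sum_Q\ell'(Q)^3\Big)^{1/2}.
\]
By Lemma \ref{Lemma: spectrum}, the expectation of the left side has a positive limit. By \eqref{Eq: moments} and the Cauchy--Schwarz inequality, we may therefore fix $\delta$ and $c_0>0$ such that $E\ell'(K_r(\ell'))\geq2c_0$ for all small $r$.

Almost surely, $\ell'$ gives no mass to the boundary of any dyadic cube. By inner regularity, there is a weakly compact set $\mathcal C\subset\mathcal N'$ of measures with this property such that $P(\ell'\notin\mathcal C)\leq c_0$. The finite family $\mathcal K_r=\{K_r(\nu):\nu\in\mathcal C\}$ then satisfies
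\begin{equation}\label{Eq: carries}
E\max_{K\in\mathcal K_r}\ell'(K)\geq c_0\qquad\text{for all small }r.
\end{equation}

\emph{Step 2: none of these sets carries $\ell$.} We claim that
\begin{equation}\label{Eq: misses}
\eta_r:=E\max_{K\in\mathcal K_r}\ell(K)\to0\qquad\text{as }r\to0.
\end{equation}
Put $\Delta_r(\nu)=\sum_{Q\in\Q_r,\,Q\subset R}\min(\ell(Q),\nu(Q))$. By martingale convergence, $\Delta_r(\nu)$ decreases to $(\ell\wedge\nu)(R)$. By Proposition \ref{Prop: singular}, almost surely this limit vanishes for all $\nu\in\mathcal C$ at once. Each $\Delta_r$ is continuous on $\mathcal C$. Dini's theorem and dominated convergence thus give $E\sup_{\mathcal C}\Delta_r\to0$. For $u\geq1$, distinguish cubes according to whether $\ell(Q)\leq u\kappa_r$. This gives
\[
\ell(K_r(\nu))\leq\frac u\delta\,\Delta_r(\nu)+\frac1{u^2\kappa_r^2}\sum_Q\ell(Q)^3.
\]
By \eqref{Eq: moments}, $\limsup_{r\to0}\eta_r\lesssim u^{-2}$. Letting $u\to\infty$ proves \eqref{Eq: misses}.

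\emph{Step 3: a bound which is uniform in time.} Let $\mathcal A_{m,r}$ be the family of unions of at most $m$ members of $\mathcal K_r$, and let $n\geq1$ be an integer. Splitting $[0,n]$ into unit intervals gives
\begin{equation}\label{Eq: short}
E\|\G_n\|_{\mathcal A_{m,r}}\lesssim m\sqrt n\,(\eta_r+Z_r^{-1}).
\end{equation}
On the other hand, Lemma \ref{Lemma: regeneration}(c) and \eqref{Eq: moments} give
\[
E\sum_{Q\in\Q_r}\G_n(\ind_Q)^4\lesssim r^d\kappa_r^2+\kappa_r^3/n=\kappa_r^3\,(Z_r^{-1}+n^{-1}).
\]
Each member of $\mathcal A_{m,r}$ consists of at most $m/(\delta\kappa_r)$ cubes. By H\"older's inequality,
\begin{equation}\label{Eq: long}
E\|\G_n\|_{\mathcal A_{m,r}}\lesssim m^{3/4}(Z_r^{-1}+n^{-1})^{1/4}.
\end{equation}
Use \eqref{Eq: long} for large $n$ and \eqref{Eq: short} for the finitely many others. It follows that $\sup_nE\|\G_n\|_{\mathcal A_{m,r}}\to0$ as $r\to0$, for each fixed $m$.

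\emph{Step 4: the class.} Choose $r_m$ so small that \eqref{Eq: carries} holds, $Z_{r_m}\geq m^2$, and $\mathcal A_m=\mathcal A_{m,r_m}$ satisfies $\sup_nE\|\G_n\|_{\mathcal A_m}\leq2^{-m}$. Let $\mathcal A=\bigcup_m\mathcal A_m$.

Given $m_0$, partition $\mathcal A$ into the finitely many singletons from $\mathcal A_1\cup\dots\cup\mathcal A_{m_0}$ and one further cell. Rounding $T$ down to an integer costs $O(T^{-1/2})$, so the differences within cells satisfy $\limsup_TE\|\G_T\|_{\mathcal H}\leq2^{1-m_0}$. By Lemma \ref{Lemma: partition}, $\mathcal A$ is Donsker for $X$.

Finally, run $X'$ until time $m$. For each of the $m$ unit intervals, select the member of $\mathcal K_{r_m}$ in which the path spends the most time during that interval. The union of these sets lies in $\mathcal A_m$ and has volume at most $1/(\delta m)$. By \eqref{Eq: carries},
\[
E\|\hat\mu_m'-\mu'\|_{\mathcal A}\geq c_0-C/m.
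\]
Since this norm is bounded by $1$, it does not tend to zero in probability. Thus $\mathcal A$ is not Glivenko--Cantelli for $X'$, and (iii) fails. This completes the proof of Theorem \ref{Thm: main}. \qed

\section{Additional Proofs}\label{Section: additional}

\begin{proof}[Proof of Theorem \ref{Thm: criterion}]
Assume that $\F$ is bounded by $1/2$. Suppose first that it is Donsker for $X$. Given $\eta$, take $\mathcal H$ from Lemma \ref{Lemma: partition} and $\omega$ as in \eqref{Eq: omega}. Lemma \ref{Lemma: drift}, applied to finite subsets of $\mathcal H$, gives $[A_{[0,1]}]\lesssim1$. By symmetrisation, independent copies $A^{(i)}$ of $A_{[0,1]}$ satisfy
\[
\limsup_{n\to\infty}n^{-1/2}E\Big\|\sum_{i=1}^nA^{(i)}\Big\|_{\mathcal H}\lesssim\eta.
\]
By Lemma \ref{Lemma: partition}, the path functionals form an i.i.d.\ Donsker class.

Conversely, suppose that they do, and choose a partition for which the upper limit above is less than $\eta$. Symmetrisation gives $[A_{[0,1]}]\leq2$ for a gauge of the form \eqref{Eq: omega}. Lemma \ref{Lemma: regeneration}(b) then gives $\limsup_TE\|\G_T\|_{\mathcal H}\lesssim\eta$, so $\F$ is Donsker for $X$.

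For the last assertion, refine the first partition so that also $|\mu(f)|\leq\eta$ for $f\in\mathcal H$. Write $gf=g(f-\mu(f))+\mu(f)g$. By Lemmas \ref{Lemma: multiplier}, \ref{Lemma: norm}(c) and \ref{Lemma: regeneration}(b), the first term contributes $O(\eta)$ to $\limsup_TE\sup_{f\in\mathcal H}|\G_T(gf)|$. So does the second, because $E|\G_T(g)|$ is bounded. Lemma \ref{Lemma: partition} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma: norm}]
(a) Let $\beta_i$ be Bernoulli variables with mean $1/K$, independent of each other and of everything else. Away from $0$, the law of $\beta_iY_i$ has a density at most $1$ with respect to that of $Z_i$. So $\beta_iY_i$ has the law of $\zeta_iZ_i$, where $\zeta_i\in\{0,1\}$ and the pairs $(\zeta_i,Z_i)$ are independent. Jensen's inequality and contraction give
\[
K^{-1}E\Big\|\sum\eps_iY_i\Big\|\leq E\Big\|\sum\eps_i\beta_iY_i\Big\|\leq E\Big\|\sum\eps_iZ_i\Big\|.
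\]

(b) For $K\geq1$ use (a). For $K<1$ we have $Y\prec_1\beta Z$, where $\beta$ is an independent Bernoulli variable with mean $K$. If $N$ is binomial with parameters $n$ and $K$, then (a) and \eqref{Eq: gauge} give
\[
E\Big\|\sum_{i=1}^n\eps_iY^{(i)}\Big\|\leq[Z]\,E\omega(N)\leq2K^\alpha[Z]\,\omega(n).
\]

(c) These are Jensen's inequality and the contraction principle.

(d) The first bound is again contraction. For the second, we use the Riesz product
\[
\Xi=\sqrt N\,\operatorname{Im}\prod_{j=1}^N\big(1+i\zeta_j\eps_j/\sqrt N\big).
\]
It satisfies $|\Xi|\leq\sqrt{eN}$, and the mean of $\Xi\eps_j$ over the signs is $\zeta_j$. Thus $\sum\zeta_jY_j$ is a conditional expectation of $\Xi\sum\eps_jY_j$, and (c) applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma: regeneration}]
By Lemma \ref{Lemma: estimates}(a), $P_1(x,\cdot)=c\mu+(1-c)\tilde P(x,\cdot)$ for some $c\in(0,1)$ and a Markov kernel $\tilde P$, which also preserves $\mu$. Construct $X$ from i.i.d.\ innovations indexed by $j\in\mathbb Z$, as follows. At step $j$, toss a coin with success probability $c$. Draw $X_j$ afresh from $\mu$ after a success, and from $\tilde P(X_{j-1},\cdot)$ otherwise. Then fill in $[j-1,j]$ with a diffusion bridge.

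For $k\geq0$, let $\Omega_{j,k}$ be the event that the last success up to step $j$ occurs at step $j-k$, and let $Y_{j,k}=\ind_{\Omega_{j,k}}Y_j$. Then $Y_j=\sum_kY_{j,k}$. Given the coins up to step $j$, the law of $X_j$ is $\mu$. Hence $\Omega_{j,k}$ is independent of $Y_j$, and its probability is $\rho_k=c(1-c)^k$. Moreover, $Y_{j,k}$ depends on the innovations only through steps $j-k,\ldots,j+1$. For fixed $k$, the $Y_{j,k}$ are therefore i.i.d.\ along each residue class of $j$ modulo $k+2$.

(a) By Lemma \ref{Lemma: norm}(c), $[Y_0]\leq c^{-1}[Y_{0,0}]$. The vectors $Y_{2j,0}$ are i.i.d., and contraction gives $E\|\sum_{0\le j<n}\eps_{2j}Y_{2j,0}\|\leq E\|\sum_{0\le j<2n}\eps_jY_j\|$. Now use $\omega(2n)\leq2\omega(n)$.

(b) The $Y_{j,k}$ are centred, and $[Y_{j,k}]\leq2\rho_k^\alpha[Y_0]$ by Lemma \ref{Lemma: norm}(b). By symmetrisation and L\'evy's maximal inequality, the largest norm of a partial sum along one residue class, up to time $T$, has expectation at most $8\rho_k^\alpha[Y_0]\,\omega(T)$. Sum over residue classes and over $k$, noting that $\sum_k(k+2)\rho_k^\alpha<\infty$. The integral over $[\lfloor t\rfloor,t]$ has norm at most $\sup_x\|G(x)\|$.

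(c) The sum along one residue class has fourth moment at most $\rho_k\big(3n^2(EY_0^2)^2+nEY_0^4\big)$. Apply Minkowski's inequality and $\sum_k(k+2)\rho_k^{1/4}<\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma: partition}]
By exponential ergodicity, bounded centred functions lie in the range of the generator on $L^2(\mu)$. The finite-dimensional laws of $\G_T$ therefore converge \cite{Bh}. By \cite[Theorems 1.5.4 and 1.5.6]{VW}, $\F$ is Donsker if and only if for every $\eta>0$ there is a finite partition with $\limsup_TP(\|\G_T\|_{\mathcal H}>\eta)<\eta$. The stated criterion implies this one by Markov's inequality.

For the converse, it suffices to show that $\|\G_T\|_\F$ is bounded in $L^2$ as $T\to\infty$ when $\F$ is Donsker. Two trajectories which agree up to time $j-1$ can be continued after time $j$ so as to coalesce in a time of bounded mean. Hence the Doob martingale of $\sqrt T\|\G_T\|_\F$, taken at integer times, has increments bounded uniformly in $T$. The variance of $\|\G_T\|_\F$ is thus bounded for $T\geq1$. Together with boundedness in probability, this gives the required $L^2$ bound. The i.i.d.\ case is the same, with no coupling needed.
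\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma: spectrum}]
For $t>0$ the operator $P_t$ has a bounded kernel, so it is compact on $L^2(\Td)$. Since $\psi e_\xi\to0$ weakly,
\begin{equation}\label{Eq: RL}
\|P_t(\psi e_\xi)\|_{L^2}\to0\qquad\text{as }|\xi|\to\infty,
\end{equation}
uniformly for $\psi$ in compact subsets of $C(\Td;\mathbb C)$.

Let $v=\xi/|\xi|$, $q_v=g/(4\pi^2v^\top av)$ and $u=q_ve_\xi/|\xi|$. Then $u\in C^2$, and uniformly on $\Td$,
\[
Lu=-|\xi|\,ge_\xi+\psi_ve_\xi+O(|\xi|^{-1}),\qquad\nabla u=2\pi i\,q_ve_\xi v+O(|\xi|^{-1}),
\]
where $\psi_v=2\pi i\,(q_vb+2a\nabla q_v)\cdot v$. By the Markov property and \eqref{Eq: RL},
\[
E|\ell(\psi_ve_\xi)|^2\lesssim\int_0^1\|P_t(\psi_ve_\xi)\|_{L^2}\ud t\to0.
\]
It\^o's formula for $u(X_t)$ therefore shows that $|\xi|\,\ell(ge_\xi)-M_\xi(1)\to0$ in $L^2(P)$ as $|\xi|\to\infty$, where
\[
M_\xi(t)=2\pi i\int_0^t(q_ve_\xi v^\top\sigma)(X_s)\ud W_s.
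\]
These martingales have moments of all orders, bounded uniformly in $\xi$. Apply It\^o's formula to $|M_\xi|^2$, and put $N_\xi=\int_0^1\overline{M_\xi}\ud M_\xi$. We obtain
\begin{equation}\label{Eq: square}
|\xi|^2|\ell(ge_\xi)|^2=\int\frac{g^2}{2\pi^2v^\top av}\ud\ell+2\operatorname{Re}N_\xi+R_\xi,\qquad E|R_\xi|\to0\text{ as }|\xi|\to\infty.
\end{equation}

Next, the It\^o isometry gives
\[
E\,N_\xi\overline{N_\zeta}=\int_0^1E\Big(\overline{M_\xi(t)}M_\zeta(t)\,(\psi_{\xi\zeta}e_{\xi-\zeta})(X_t)\Big)\ud t,\qquad\psi_{\xi\zeta}=8\pi^2q_vq_{v'}\,v^\top av',
\]
where $v'=\zeta/|\zeta|$. The functions $\psi_{\xi\zeta}$ lie in a compact subset of $C(\Td)$. For $\delta\in(0,1)$, replace the time $t$ in both martingales by $(t-\delta)_+$. This costs $O(\sqrt\delta)$, and the Markov property at time $t-\delta$ then gives
\[
|E\,N_\xi\overline{N_\zeta}|\lesssim\sqrt\delta+\|P_\delta(\psi_{\xi\zeta}e_{\xi-\zeta})\|_{L^2}.
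\]
So these covariances are bounded, and by \eqref{Eq: RL} they tend to zero uniformly as $|\xi-\zeta|\to\infty$.

Multiply \eqref{Eq: square} by $\vartheta(v)$ and average with the probability weights $Z_r^{-1}|\xi|^{-2}e^{-r^2|\xi|^2}$. The left side becomes $\En_r^\vartheta(g\ell)$. The largest weight is at most $1/Z_r$, which tends to zero. Hence the average of $\vartheta(v)R_\xi$ tends to zero in $L^1$, and that of $\vartheta(v)N_\xi$ tends to zero in $L^2$. Finally, since $Z_r\to\infty$, comparison of the lattice sum with an integral shows that the law of $v$ under these weights converges to the uniform law on the sphere. The remaining term thus converges boundedly to $\int g^2J_a^\vartheta\ud\ell$.
\end{proof}

\appendix

\section{Estimates for Periodic Diffusions}

Recall that $\W_h$ is the law of $X$ on $[0,h]$ started from Lebesgue measure. Let $\W_h^0$ be the corresponding law for the symmetric generator $\operatorname{div}(a\nabla\,\cdot\,)$. It has uniform marginals and is invariant under time reversal.

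\begin{lemma}\label{Lemma: estimates}
Every diffusion has the following properties.
\begin{enumerate}[(a)]
\item We have $p_t(x,y)\lesssim t^{-d/2}$ for $t\leq1$, and $p_1(x,y)\gtrsim1$. Consequently the density of $\mu$ is $\simeq1$, the process is exponentially ergodic, and two copies started anywhere can be coupled to coalesce in a time of bounded mean.
\item If $0<s\leq1$, $t\geq s$ and $|z-z'|\leq\sqrt s$, then $p_t(x,z)\lesssim p_{t+s}(x,z')$ and $p_t(z,y)\lesssim p_{t+s}(z',y)$.
\item For $p>1$, $0<t\leq1$ and smooth $\varphi$, we have $|\nabla P_t\varphi|\leq C_pt^{-1/2}(P_t|\varphi|^p)^{1/p}$.
\item For $h\leq1$ and $\theta=(2a)^{-1}(b-\operatorname{div}a)$,
\[
\frac{\mathrm d\W_h}{\mathrm d\W_h^0}\simeq\exp\Big(\int_0^h\theta(X_t)\circ\mathrm dX_t\Big).
\]
The functional $S_{[0,h]}$ in \eqref{Eq: S} changes sign under time reversal, almost everywhere.
\item For $c>0$, the event $\Omega=\{|S_{[0,h]}|>ch^{0.49}\}$ satisfies $P(\Omega\mid X_0)+P(\Omega\mid X_h)=O(h^\infty)$, with non-random constants.
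\end{enumerate}
\end{lemma}
\begin{proof}
Both $L$ and its adjoint are uniformly elliptic operators in divergence form with bounded coefficients. The density bounds in (a) follow by periodising Aronson's two-sided Gaussian estimates \cite{Ar}, and the consequences follow from Doeblin's coupling. Part (b) is the parabolic Harnack inequality \cite{AS}, applied to the forward and backward equations.

Part (c) follows from H\"older's inequality and the Bismut--Elworthy--Li formula \cite{EL},
\[
\nabla P_t\varphi(x)=\frac1tE_x\Big(\varphi(X_t)\int_0^t\big(\sigma(X_u)^{-1}\nabla_xX_u\big)^\top\ud W_u\Big),
\]
because the Jacobian $\nabla_xX_u$ has moments of all orders, bounded for $u\leq1$.

For (d), Girsanov's theorem shows that the logarithm of the density is the It\^o integral $\int_0^h\theta(X_t)\cdot\mathrm dX_t$ plus the time integral of a bounded function. Since $\theta\in C^1$, passing to the Stratonovich integral adds another such time integral. Stratonovich integrals of $C^1$ fields are limits in probability of trapezoidal sums, and these sums change sign under reversal.

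For (e), let $\Theta=|\int_0^h\theta(X_t)\circ\mathrm dX_t|$. Under $\W_h^0$, given $X_0$, each coordinate of $S_{[0,h]}$ is a martingale with quadratic variation $O(h)$, plus a term of size $O(h)$. So $\Omega$ has conditional probability $O(h^\infty)$ and $e^{2\Theta}$ has bounded conditional mean. By the Cauchy--Schwarz inequality, the conditional mean of $e^\Theta\ind_\Omega$ given $X_0$ is $O(h^\infty)$. Both $\W_h^0$ and $e^\Theta\ind_\Omega$ are invariant under reversal, so the same bound holds given $X_h$. By (a) and (d), the stationary law of $X$ on $[0,h]$ is at most $Ce^\Theta\W_h^0$, and its marginal densities are bounded below. This proves (e).
\end{proof}

\end{document}
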